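\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\FPR}{\textnormal{FPR}}
\newcommand{\FNR}{\textnormal{FNR}}

\title{Error odds in candidate screening\\ and a short proof of the impossibility result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tests that employers use to screen job candidates can be noisier for one group than for another.
Cohen, Lipton and Mansour showed that a common threshold policy then has a strictly higher false positive rate, and a strictly higher false negative rate, in the noisier group.
Their proof goes through likelihood ratios and stochastic dominance, and the simplest alternative known to us is a coupling.
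In this paper, we prove the theorem with a single division.
It turns the odds of a wrong decision into a fraction whose numerator cannot fall, and whose denominator must fall, when the noise grows.
The same fraction yields the sharp Moore--Shannon bound on the disparity, and the argument carries over to dynamic policies with common barriers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that an employer wants to treat all applicants alike.
She gives everyone the same number of tests, and hires those who pass enough of them.
Each test is occasionally wrong, so she will hire some \emph{unskilled} candidates and turn away some \emph{skilled} ones.
If the tests are wrong more often for one \emph{demographic group} than for another, can she choose the number of tests and the passing bar so that the groups nevertheless face the same error rates?

The central fairness theorem of Cohen, Lipton and Mansour \cite[Theorem 11]{clm} says that she cannot.
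Both kinds of mistake are strictly more frequent in the noisier group.

In this paper, we give a short and self-contained proof of that theorem.
The \emph{probability} of a mistake is awkward to compare across groups, because it is a sum in which some terms may grow with the noise while others shrink.
We look at the \emph{odds} of a mistake instead.
After one division, no term moves in the wrong direction, and the theorem can be read off from the signs of the exponents.
Finally, we use the same observation to bound the size of the disparity, for a fixed number of tests and for adaptively allocated tests.

\subsection{Related work}

The idea that unequal signal quality can produce unequal outcomes comes from the economics of \emph{statistical discrimination} \cite{phelps,aigner}.
In machine learning, equality of both error rates across groups is the criterion of Hardt, Price and Srebro \cite{hardt}.
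The multi-test model that we use, and the impossibility result in it, are due to \cite{clm}.

The probabilistic fact behind the result, that a binomial tail strictly increases with the success probability, is classical.
It is usually proved in one of three ways.
The \emph{likelihood ratio} route is the one taken in \cite{clm}, where a calculus lemma on the binomial likelihood is followed by an appeal to monotone likelihood ratios and a theorem of Whitt \cite{whitt}.
The \emph{analytic} route differentiates the tail; see \cite[Lemma 1]{greenberg} for an instance.
The \emph{coupling} route generates both binomial variables from shared uniform variables.
Klenke and Mattner \cite[Section 1.1]{klenke} call this the simplest proof of the weak inequality, and Doerr \cite[Lemma 7]{doerr} gives its strict version.
We take the coupling as our benchmark in Section \ref{sec:discussion}.

Our ingredients are also old.
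Comparing each outcome with the outcome at the cutoff is the idea underlying monotone likelihood ratio arguments \cite{karlin}.
Dividing by a middle power of the variable is the familiar way to prove Descartes' rule of signs for one sign change.
The inequality in Corollary \ref{cor:gap} is the integrated form of the reliability inequality $h'(\eta)\,\eta(1-\eta)\geq h(\eta)(1-h(\eta))$, proved by Moore and Shannon \cite{moore} for relay networks and by Birnbaum, Esary and Saunders \cite{birnbaum} for coherent systems.
Our contribution is the short derivation, which invokes none of these results.
We have not seen it in this form, although so brief a calculation may well have been noticed before.

\section{The Bernoulli Model}
\label{sec:model}

We follow \cite{clm}.
A candidate has a hidden \emph{skill level} $y\in\{0,1\}$, where $1$ means skilled.
The employer sees \emph{test results} $\hat y_1,\dots,\hat y_\tau\in\{0,1\}$.
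Given $y$, each result is \emph{flipped} (i.e., $\hat y_j\neq y$) independently with probability $\eta$, the \emph{noise level}.
We write $S_\tau=\sum_{j=1}^\tau\hat y_j$ for the number of passed tests and $Z_\tau$ for the number of flips.
The model of \cite{clm} has $0<\eta<\frac12$, but everything below holds for $0<\eta<1$.

A \emph{threshold policy} with parameters $(\tau,\theta)$ accepts the candidate if $S_\tau\geq\theta$ and rejects otherwise.
Since rounding $\theta$ up changes no decision, we take $\theta$ to be an integer.
We also take $1\leq\theta\leq\tau$, as is implicit in \cite{clm}: any other threshold accepts everyone or rejects everyone, so that the noise plays no role.

A policy has two \emph{error rates}:
\begin{enumerate}
\item \textbf{False Positive Rate:} $\FPR^\eta:=\Pr_\eta[\text{accept}\mid y=0]$.
\item \textbf{False Negative Rate:} $\FNR^\eta:=\Pr_\eta[\text{reject}\mid y=1]$.
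\end{enumerate}

\noindent{\bf Odds:}
The \emph{odds} of a probability $q\in(0,1)$ are $\frac{q}{1-q}$, a strictly increasing function of $q$.
We denote the odds of a flip by $x=\frac{\eta}{1-\eta}$.

\section{Error Odds in the Two-Group Setting}
\label{sec:twoGroups}

Let $G_1$ and $G_2$ be two groups with noise levels $\eta_1<\eta_2$.
In \cite{clm} the groups share a skill distribution.
We do not need this, because both error rates are conditional on skill.
All proofs appear in Appendix \ref{app:proofs}.

\paragraph{Threshold policies}
As a first example, take the majority of three tests.
It errs when two or three results are flipped, so its odds of error are
\[
\frac{3\eta^2(1-\eta)+\eta^3}{(1-\eta)^3+3\eta(1-\eta)^2}
=\frac{3+x}{x^{-2}+3x^{-1}}.
\]
On the right, more noise raises the numerator and lowers the denominator.
The general case is no harder.

\begin{theorem}[Impossibility result \cite{clm}]\label{thm:main}
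Let $0<\eta_1<\eta_2<1$ and $1\leq\theta\leq\tau$.
If both groups are screened by the threshold policy with parameters $(\tau,\theta)$, then
\[
\FPR^{\eta_1}<\FPR^{\eta_2}
\qquad\text{and}\qquad
\FNR^{\eta_1}<\FNR^{\eta_2}.
\]
In particular, the policy equalizes neither error rate.
\end{theorem}

Next, we bound the size of the disparity.
Let
\[
\lambda=\frac{\eta_2/(1-\eta_2)}{\eta_1/(1-\eta_1)}>1
\]
be the ratio between the two groups' odds of error on a single test.
No choice of $\tau$ and $\theta$ gives a smaller ratio.

\begin{corollary}[Size of the disparity]\label{cor:gap}
In the setting of Theorem \ref{thm:main}, let $(q_1,q_2)$ be either $(\FPR^{\eta_1},\FPR^{\eta_2})$ or $(\FNR^{\eta_1},\FNR^{\eta_2})$. Then
\begin{equation}\label{eq:gap}
\frac{q_2}{1-q_2}\geq\lambda\cdot\frac{q_1}{1-q_1},
\end{equation}
with equality when $\tau=1$.
\end{corollary}

For example, if $\eta_1=0.1$ and $\eta_2=0.2$, then the odds of rejecting a skilled candidate are at least $9/4$ times as high in $G_2$ as in $G_1$, however many tests are given.

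\paragraph{Dynamic policies}
Now let the employer decide adaptively when to stop.
A \emph{barrier policy} with integer parameters $0<z<a$ starts each candidate at score $z$, adds one for a passed test, and subtracts one for a failed test.
It accepts when the score reaches $a$ and rejects when the score reaches $0$.
Its odds of error have the same form as those of a threshold policy, with the binomial coefficients replaced by ones.

\begin{theorem}\label{thm:dynamic}
If both groups are screened by the same barrier policy, then \eqref{eq:gap} holds for both error rates.
In particular, both are strictly higher in $G_2$.
\end{theorem}

\begin{remark}
The greedy policy of \cite{clm} also stops at two barriers, but it computes them from posterior probabilities, so $a$ and $z$ can differ between groups.
Theorem \ref{thm:dynamic} concerns a common $a$ and $z$, that is, a common map from test results to decisions.
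\end{remark}

\section{Discussion}
\label{sec:discussion}

Every proof of Theorem \ref{thm:main} mentioned above begins by viewing a mistake as the event that there are at least $k$ flips.
From there, the coupling proof \cite{doerr} has four steps.
It introduces $\tau$ auxiliary continuous variables and defines two counts from them, checks that the counts have the right distributions, compares them pointwise to get a weak inequality, and exhibits an event of positive probability to make the inequality strict.

Our proof has two steps: it divides, and it inspects the exponents.
It needs no auxiliary randomness, no joint distribution for the two groups, and no separate argument for strictness.
It also needs no calculus, induction or stochastic orders, and it uses nothing about the binomial coefficients except that they are positive.
The coupling is already short, so the saving is in constructions and steps rather than in lines.
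Each argument has its own by-product.
The coupling extends directly to monotone rules that weigh the tests unequally, whereas the division gives the sharp factor $\lambda$.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proofs from Section \ref{sec:twoGroups}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix the skill level $y$.
The policy errs exactly when $Z_\tau\geq k$, where $k=\theta$ if $y=0$ and $k=\tau-\theta+1$ if $y=1$.
Dividing each probability $\Pr[Z_\tau=j]=\binom{\tau}{j}\eta^j(1-\eta)^{\tau-j}$ by $\eta^k(1-\eta)^{\tau-k}$, we find that the odds of error are
\begin{equation}\label{eq:odds}
\frac{\Pr[Z_\tau\geq k]}{\Pr[Z_\tau<k]}
=\frac{\sum_{j=k}^{\tau}\binom{\tau}{j}\,x^{j-k}}{\sum_{j=0}^{k-1}\binom{\tau}{j}\,x^{j-k}},
\qquad x=\frac{\eta}{1-\eta}.
\end{equation}
Both sums are nonempty, since $1\leq k\leq\tau$.
The exponents are nonnegative in the numerator and negative in the denominator.
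Hence the odds of error, and so the error rate, strictly increase with $x$, and therefore with $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Passing from $G_1$ to $G_2$ multiplies $x$ by $\lambda>1$, and so multiplies the term with index $j$ in \eqref{eq:odds} by $\lambda^{j-k}$.
This factor is at least $1$ in the numerator and at most $1/\lambda$ in the denominator, which gives \eqref{eq:gap}.
When $\tau=1$, the fraction equals $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dynamic}]
We repeat the classical gambler's ruin calculation \cite[Chapter XIV]{feller}.
The policy stops with probability one, since any run of $a$ identical results stops it.
Fix $y$, and track the distance from the score to the barrier at which the decision would be wrong.
It starts at $k=a-z$ if $y=0$ and at $k=z$ if $y=1$, so $1\leq k\leq a-1$.
A flip lowers it by one, and any other result raises it by one.

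Let $h_j$ be the probability of error from distance $j$.
Then $h_0=1$, $h_a=0$, and for $0<j<a$,
\[
h_j=\eta h_{j-1}+(1-\eta)h_{j+1},
\qquad\text{i.e.,}\qquad
h_j-h_{j+1}=x\,(h_{j-1}-h_j).
\]
Thus $h_j-h_{j+1}=c\,x^j$ for $0\leq j<a$, where $c>0$ because these differences sum to $1$.
Summing them over $j\geq k$ gives $h_k$, and summing over $j<k$ gives $1-h_k$.
Dividing both sums by $c\,x^k$,
\[
\frac{h_k}{1-h_k}=\frac{\sum_{j=k}^{a-1}x^{j-k}}{\sum_{j=0}^{k-1}x^{j-k}}.
\]
Replacing $x$ by $\lambda x$ multiplies the numerator by at least $1$ and the denominator by at most $1/\lambda$, which gives \eqref{eq:gap}.
\end{proof}

\end{document}
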